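# ON THE RESOLUTION REQUIRED FOR MULTI-SCALE GRAPH REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Graph models of molecules and tissues are routinely simplified by fusing nodes into super-nodes. Anonymous (n.d.) and Koke et al. (2026) show that networks built from global Laplacian propagation matrices tolerate this operation when the fused clusters are strongly connected. Here we ask how far such guarantees can be extended when no clusters are given: how many super-nodes are needed to preserve the representations of an arbitrary graph?

We consider networks of depth $K$ and arbitrary width, in which each channel may have its own diffusion time and all other operations are 1-Lipschitz. Let $N(K,\varepsilon)$ be the least number such that every undirected weighted graph with features $\pm1$ has a partition into at most that many cells, on which the node embeddings of all these networks are constant up to root-mean-square error $\varepsilon$. For all $K\ge1$ and all $\varepsilon$ below an absolute constant, we prove

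$$\log\log N(K,\varepsilon)=\Theta\big(\sigma(K,\varepsilon)\big),\qquad \sigma(K,\varepsilon):=\log\tfrac1\varepsilon+\sqrt{K\log\tfrac1\varepsilon}.$$

The required resolution is thus independent of the graph, the width and the diffusion times, but doubly exponential in $\sqrt K$. The lower bound also holds for the graph-level embedding of a single ReLU network, against every smaller graph with the same total node weight and features in $[-1,1]$. The upper bound provides a partition and coarse propagation matrices, which need not come from one coarse Laplacian.

## 2 SCALE-CONSISTENT NETWORKS CAN REQUIRE DOUBLY EXPONENTIAL RESOLUTION

All graphs are finite, with symmetric edge weights $A_{xy}\ge0$ and node weights $\mu_x>0$ summing to one. With $|\cdot|$ the Euclidean norm, we set

$$(LX)(x)=\mu_x^{-1}\sum_yA_{xy}\big(X(x)-X(y)\big),\qquad \|X\|^2=\sum_x\mu_x|X(x)|^2 .$$

Following Anonymous (n.d.), a propagation matrix is $\psi(L)=\int_{[0,\infty)}e^{-tL}d\hat\psi(t)$ for a finite signed measure $\hat\psi$. Node embeddings $\Phi(L,X)$ are aggregated to the graph embedding $F_j=\sum_x\mu_x|\Phi(L,X)_{xj}|$.

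**Definition 2.1.** *A layer $X\mapsto\rho(\sum_k\psi_k(L)XW_k+B)$ is **normalized** if $\rho$ is a 1-Lipschitz map applied to each row, each $\hat\psi_k$ has total variation at most one, and $W_k=U_kV_k$ with*

$$\Big\|\sum_kU_kU_k^\top\Big\|\le1,\qquad\Big\|\sum_kV_k^\top V_k\Big\|\le1 .$$

*The bias $B$ is the same at every node. A network is normalized if all its layers are.*

This covers all weights with $\sum_k\|W_k\|\le1$, the quantity used by Anonymous (n.d.): take $U_k=\|W_k\|^{1/2}Id$. It also covers a separate diffusion time in each channel, as in Sharp et al. (2022).

Given a partition, let $J^\downarrow$ take $\mu$-averages over cells and let $J^\uparrow$ copy values back to nodes. Normalized networks satisfy the transferability estimate of Anonymous (n.d., Theorem C.3) with a constant linear in depth. For any coarse Laplacian $\underline L$ with aggregated node weights (cf. Appendix A.1),

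$$\|\Phi(L,X)-J^\uparrow\Phi(\underline L,J^\downarrow X)\|\le K\|X\|\max_k\|\psi_k(L)-J^\uparrow\psi_k(\underline L)J^\downarrow\|.\tag{1}$$

**Definition 2.2.** *A partition **$\varepsilon$-resolves** $\Phi$ if $\|\Phi(L,X)-J^\uparrow J^\downarrow\Phi(L,X)\|\le\varepsilon$.*

Since $J^\uparrow J^\downarrow$ is an orthogonal projection, this is necessary for any coarse model on that partition to reproduce the node embeddings within $\varepsilon$.

**Theorem 2.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $K\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are a graph $G$ with features $\pm1$ and a normalized ReLU network $\Phi$ of depth at most $K$ such that:*

*(a) Every graph $\underline G$ with features in $[-1,1]$ whose embedding satisfies $|F-\underline F|\le\varepsilon$ has at least $\exp\exp(c\,\sigma(K,\varepsilon))$ nodes.*

*(b) Every partition of $G$ that $\varepsilon$-resolves $\Phi$ has at least $\exp\exp(c\,\sigma(K,\varepsilon))$ cells.*

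*The network may be chosen to use only heat kernels $e^{-tL}$, or only resolvents $(Id+tL)^{-1}$, with $t>0$.*

In (a), the graph $\underline G$ need not be derived from $G$, and it may be chosen with full knowledge of $\Phi$. No improved rule for selecting clusters or coarse edge weights can therefore avoid the bound.

To understand the mechanism, consider a hypercube whose $n$ directions carry widely separated edge weights. Our network performs a binary search on frequency and sends each of the $n$ scales to its own channel. A diffusion step tests a frequency only by damping it, so a direct search would destroy the signal. Spreading each comparison over $m$ small rotations reduces its loss to $O(1/m)$. Depth $O(\log^2n)$ then separates all scales at constant total loss. An entropy argument shows that a graph on $N$ nodes supports only $O(\log N)$ scales that are each spread over the whole graph. Appendix B contains the proof.

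The rotation device is the interaction-free measurement of Kwiat et al. (1995). The square root is suggested by quantum query complexity: such lossy queries cost the square of ordinary ones (Lin & Lin, 2016), and ordered search needs logarithmically many ordinary queries (Høyer et al., 2002). Neither result is used in our proofs.

## 3 DOUBLY EXPONENTIAL RESOLUTION SUFFICES ON EVERY GRAPH

The network above is linear until its last activation. Nonlinearities and other graphs can increase $\log\log N$ by at most a constant factor:

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $K\ge1$, $q\ge2$ and $0<\varepsilon\le1/2$. Every graph whose features take at most $q$ values in a Euclidean unit ball has a partition into at most*

$$q^{\exp(C\sigma(K,\varepsilon))}$$

*cells that simultaneously $\varepsilon$-resolves all normalized networks of depth at most $K$.*

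The networks can then be run on the super-nodes, with propagation matrices compressed as in Joly & Keriven (2024).

**Corollary 3.2.** *On this partition, replace $X$ by $J^\downarrow X$ and each $\psi_k(L)$ by $J^\downarrow\psi_k(L)J^\uparrow$. For every normalized network of depth at most $K$, the interpolated node embeddings and the graph embedding change by at most $\sqrt{K+1}\,\varepsilon$.*

Both statements are proved in Appendix C. They cannot follow from (1): on an edgeless graph, the operator-norm error of a heat kernel is at least one for every partition that fuses any nodes.

The guarantees of Anonymous (n.d.) and Koke et al. (2026) assume that the fine and coarse heat kernels are close. Those of Joly & Keriven (2024) assume a spectral approximation property. The closest unconditional result is the weak regularity lemma (Frieze & Kannan, 1999), whose bound $2^{O(1/\varepsilon^2)}$ is optimal (Conlon & Fox, 2012) and which Levie (2023) applies to message passing on dense graphs. Amran et al. (2026) extend the resulting compactness to sparse graphs. These results concern one bounded aggregation operator. Theorem 3.1 covers Laplacians of arbitrary norm at all diffusion times at once, and Theorem 2.3 shows what this generality costs.

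Two limitations remain. First, we do not prove a matching upper bound in which all coarse propagation matrices come from one Laplacian. Second, the depth term in Theorem 2.3 uses channel-wise diffusion times, and we do not claim it under the stricter condition $\sum_k\|W_k\|\le1$. For that subclass, Theorem 3.1 applies and $\exp(\Omega(\varepsilon^{-2}))$ cells are necessary (Remark B.3).

## MEANINGFULNESS STATEMENT

Connecting molecular and biological descriptions requires deciding how much detail may be discarded. For normalized diffusion networks, the necessary number of super-nodes is bounded independently of the size of the system. In the worst case it grows very quickly with depth, so consistency under the collapse of tight clusters does not by itself justify aggressive coarse-graining.

## REFERENCES

O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.

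Anonymous. On multi-scale graph representation learning. Manuscript under double-blind review, n.d.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.

D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geometric and Functional Analysis*, 22, 2012.

E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *Journal d'Analyse Mathématique*, 58, 1992.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28, 2018.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. *Algorithmica*, 34, 2002.

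A. Joly and N. Keriven. Graph coarsening with message-passing guarantees. arXiv:2405.18127, 2024.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. *ICML*, 2026. arXiv:2605.31315.

P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. Kasevich. Interaction-free measurement. *Physical Review Letters*, 74, 1995.

R. Levie. A graphon-signal analysis of graph neural networks. arXiv:2305.15987, 2023.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64, 2018.

C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12, 2016.

G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bulletin of the AMS*, 68, 1962.

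J. L. Rubio de Francia. Factorization theory and $A_p$ weights. *American Journal of Mathematics*, 106, 1984.

N. Sharp, S. Attaiki, K. Crane, and M. Ovsjanikov. DiffusionNet: Discretization agnostic learning on surfaces. *ACM Transactions on Graphics*, 41, 2022.

## A NORMALIZED LAYERS, DIFFUSION AND ENTROPY

This appendix collects the tools shared by both bounds. Logarithms are natural, $H$ is Shannon entropy, and $H_+:=1+H$.

### A.1 Normalized layers

For arbitrary operators $T_k$ on scalar signals, Definition 2.1 gives

$$\Big\|\sum_kT_kXW_k\Big\|^2\le\sum_k\|T_kXU_k\|^2\le\max_k\|T_k\|^2\,\|X\|^2.\tag{2}$$

In particular, normalized layers are 1-Lipschitz. Zero input produces constant features, so every hidden feature matrix lies within $\|X\|$ of a constant one. The differences $T_k=\psi_k(L)-J^\uparrow\psi_k(\underline L)J^\downarrow$ annihilate constants. By (2), each layer therefore adds at most $\|X\|\max_k\|T_k\|$ to the error, which proves (1).

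### A.2 Diffusion as two projections

We use the dilation of Rota (1962). Let $(\xi_t)$ be the stationary random walk with generator $-L$, and fix a finite set $\mathcal T\subset[0,\infty)$. The tuple $\xi=(\xi_0,(\xi_{t/2})_{t\in\mathcal T})$ defines a finite probability space. Put

$$\mathcal F_*=\sigma(\xi_0),\qquad\mathcal F_t=\sigma(\xi_{s/2}:s\in\mathcal T,\ s\ge t)\quad(t\in\mathcal T).$$

The $\mathcal F_t$ decrease with $t$. The Markov property and reversibility give $\mathbb E[g(\xi_0)|\mathcal F_t]=(e^{-tL/2}g)(\xi_{t/2})$, and hence

$$\mathbb E\big[\,\mathbb E[g(\xi_0)|\mathcal F_t]\,\big|\,\mathcal F_*\big]=(e^{-tL}g)(\xi_0).\tag{3}$$

### A.3 Two entropy estimates

The first estimate follows the entropy method for random walks (cf. Benjamini et al., 2015). The second is a standard maximal inequality.

**Lemma A.1.** *On a graph with $N$ nodes, let $0\le s_0<\dots<s_p$ and let $g_1,\dots,g_p$ take values in $[-1,1]$. Then*

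$$\sum_{j=1}^p\|(e^{-s_{j-1}L}-e^{-s_jL})g_j\|^2\le2\log N.$$

*Proof.* Let $\nu_j$ be the conditional law of $\xi_0$ given $\mathcal F_{s_j}$. By (3), Jensen's inequality and Pinsker's inequality, the $j$-th term is at most

$$\mathbb E\|\nu_{j-1}-\nu_j\|_1^2\le2\,\mathbb E\,\mathrm{KL}(\nu_{j-1}\|\nu_j)=2\big(H(\xi_0|\mathcal F_{s_j})-H(\xi_0|\mathcal F_{s_{j-1}})\big).$$

The sum telescopes. □

**Lemma A.2.** *Let $Z$ be uniform on $\{\pm1\}^d$, let $Y$ be a finite-valued random variable on the same space, and let $v_y\in\mathbb R^d$. Then*

$$\mathbb E\langle Z,v_Y\rangle\le2\sqrt{H_+(Y)\,\mathbb E|v_Y|^2}.$$

*Proof.* Put $\zeta_y=\langle Z,v_y\rangle/|v_y|$, with $\zeta_y=0$ if $v_y=0$, and $p_y=\mathbb P(Y=y)$. Averaging $\mathbb Ee^{s\zeta_y}\le e^{s^2/2}$ over $s\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{\zeta_y^2/4}\le\sqrt2$. Thus

$$\mathbb E\big[p_Ye^{\zeta_Y^2/4}\big]\le\sum_yp_y\,\mathbb Ee^{\zeta_y^2/4}\le\sqrt2 .$$

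Jensen's inequality yields $\mathbb E\zeta_Y^2\le4H_+(Y)$, and Cauchy–Schwarz finishes the proof. □

## B PROOF OF THE LOWER BOUND IN SECTION 2

### B.1 A graph with many scales

Fix $n\ge4$, and let $R\ge2$ be a parameter that is chosen last. Let $G$ be the cube $\{\pm1\}^n$ with uniform node weights and edge weight $2^{-n-1}R^j$ in direction $j$. Its feature is $X(x)=\operatorname{sign}(\sum_ix_i)$, with $\operatorname{sign}(0)=1$.

The character $\prod_{i\in S}x_i$ has eigenvalue $\lambda_S=\sum_{i\in S}R^i$, which lies in $[R^j,2R^j]$ if $\max S=j$. Symmetry, Hölder's inequality and $\mathbb E(\sum_ix_i)^4\le3n^2$ give

$$\mathbb E[x_jX]=\tfrac1n\,\mathbb E\Big|\sum_ix_i\Big|\ge(3n)^{-1/2}.\tag{4}$$

For $0\le i\le n+1$, set $t_i=R^{-i-1/2}$. Let $z_i(\lambda)$ be $e^{-t_i\lambda}$ or $(1+t_i\lambda)^{-1}$, according to the desired type of network. In both cases $z_i$ increases with $i$, and

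$$0\le z_i\le1,\qquad1-z_i\le t_i\lambda,\qquad z_i\le1/(t_i\lambda).\tag{5}$$

If $\max S=j$, then as $R\to\infty$ the value $z_i(\lambda_S)$ tends to $0$ for $i<j$ and to $1$ for $i\ge j$.

### B.2 Separating the scales forces many nodes

**Definition B.1.** *A **sorter** is a family of functions $\phi_2,\dots,\phi_{n-1}$ on $[0,\infty)$, depending on $R$, such that for some $m,\gamma,\Gamma>0$ independent of $R$:*

1. *$\sum_j\phi_j(\lambda)^2\le\Gamma^2$;*
2. *$|\phi_j(\lambda)|\le m\min\{t_{j-1}\lambda,\,1/(t_j\lambda)\}$;*
3. *there are $\gamma_j\ge\gamma$ with $\phi_j(\lambda_S)\to\gamma_j$ as $R\to\infty$ whenever $\max S=j$.*

**Lemma B.2.** *Suppose that on every graph with features in $[-1,1]$, a network outputs the channels $(\phi_j(L)X)_+$ of a sorter with $\gamma\ge16\varepsilon$. For sufficiently large $R$, the number $N$ of nodes in Theorem 2.3(a), or of cells in Theorem 2.3(b), satisfies*

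$$1+\log N\ge n\,\big(\gamma/(48\Gamma)\big)^2 .$$

*Proof.* All sums over $j$ run from $2$ to $n-1$. Let $f$ be the output on $G$.

By property 2, $\phi_j(\lambda_S)\to0$ unless $\max S=j$. Hence $\phi_j(L)X\to\gamma_jx_jh_j$, where $x_jh_j(x_1,\dots,x_{j-1})$ is the part of the Fourier expansion of $X$ with $\max S=j$. We have $\mathbb E[x_j(x_jh_j)_+]=\frac12\mathbb Eh_j=\frac12\mathbb E[x_jX]$. Using (4), $n-2\ge n/2$ and $4\sqrt3<7$, we may fix $R$ so large that

$$n^{-1/2}\sum_j\mathbb E[x_jf_j]\ge\gamma/7,\qquad2m\sqrt n/R\le\gamma/56.\tag{6}$$

We first treat partitions. The signal $J^\uparrow J^\downarrow f$ takes at most $N$ values and has norm at most $\|f\|\le\Gamma$. By (6) and Lemma A.2,

$$\gamma/7\le\varepsilon+2\Gamma\sqrt{(1+\log N)/n}.\tag{7}$$

Now let $\underline G$ be any graph on $N$ nodes, with Laplacian $\underline L$ and features $\underline X$ in $[-1,1]$. Put $b_j(\lambda)=e^{-t_{j+1}\lambda}-e^{-t_{j-2}\lambda}$. Property 2 gives $\phi_j(0)=0$ and, for $\lambda>0$,

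$$|\phi_j(1-b_j)|\le|\phi_j|\Big(t_{j+1}\lambda+\frac1{t_{j-2}\lambda}\Big)\le\frac{2m}R .$$

With $g_j$ the indicator of $\{\phi_j(\underline L)\underline X>0\}$, it follows that

$$\underline F_j=\langle g_j,\phi_j(\underline L)\underline X\rangle\le\|b_j(\underline L)g_j\|\,\|\phi_j(\underline L)\underline X\|+2m/R .$$

Within each residue class of $j$ modulo 3, the intervals $[t_{j+1},t_{j-2}]$ are consecutive. Three applications of Lemma A.1 give $\sum_j\|b_j(\underline L)g_j\|^2\le6\log N$. By Cauchy–Schwarz, property 1 and (6),

$$n^{-1/2}\sum_j\underline F_j\le\Gamma\sqrt{6\log N/n}+\gamma/56 .$$

On the other hand $F_j=\mathbb Ef_j\ge\mathbb E[x_jf_j]$. So $|F-\underline F|\le\varepsilon$ implies

$$\gamma/8\le\varepsilon+3\Gamma\sqrt{(1+\log N)/n}.$$

This inequality also follows from (7). Together with $\varepsilon\le\gamma/16$, it proves the claim in both cases. □

### B.3 Two sorters

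**One layer.** Put $\phi_j=(z_j-z_{j-1})/(2\sqrt n)$. The differences are nonnegative and sum to at most one. By (5), this is a sorter with $m=1$ and $\gamma=\Gamma=1/(2\sqrt n)$. It is computed by one normalized linear layer: give the two terms of $\phi_j$ the factors $U=(2n)^{-1/2}$ and $V=\pm e_j^\top/\sqrt2$.

**Binary search.** Let $n=2^r$ and $m\ge2$, and let $O$ be the planar rotation by $\pi/(2m)$. Define

$$v^i(\lambda)=\big[\operatorname{diag}(z_{n+1}(\lambda),z_i(\lambda))\,O\big]^me_1 .$$

This describes $m$ linear layers that turn one channel into two. All factors are contractions, $O^me_1=e_2$, and the diagonal matrix is within $1-z_i$ of the identity. Therefore

$$|v^i|\le1,\qquad|v^i_1|\le mt_i\lambda,\qquad|v^i_2|\le z_i\le1/(t_i\lambda).\tag{8}$$

If $\max S=j$, then $v^i(\lambda_S)$ tends to $e_2$ for $j\le i$ and to $\cos^m(\frac\pi{2m})\,e_1$ for $j>i$. Moreover,

$$\cos^m\big(\tfrac\pi{2m}\big)\ge\big(1-\tfrac{\pi^2}{8m^2}\big)^m\ge e^{-2/m}.$$

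Index channels by dyadic subintervals of $\{1,\dots,n\}$, starting from the whole interval. If the halves of an interval meet between $i$ and $i+1$, apply $v^i$ to its channel. Assign the first output to the upper half and the second to the lower half. Processing intervals of equal length in parallel, we reach the singletons after $rm$ layers. Discard channels $1$ and $n$, and let $\phi_j$ be the filter of channel $j$.

Each layer applies a matrix $Q$ of norm at most one and then diffuses each channel. Let $P_k$ project onto the channels that use $z_k$. The factors $U_k=QP_k$ and $V_k=P_k$ show that the layer is normalized.

Each $\phi_j$ is a product of $r$ components of vectors $v^i$. Properties 1 and 3 therefore hold with $\Gamma=1$ and $\gamma=e^{-2r/m}$. The path to $j$ separates $j$ from both $j-1$ and $j+1$, so the product contains $v_1^{j-1}$ and $v_2^j$. Property 2 now follows from (8).

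**Inserting ReLU.** Each $z_i(L)$ is an averaging operator. For inputs in $[-1,1]$, all hidden entries of either linear network are thus bounded by a number $b$ that does not depend on the graph. Since $z_i(L)$ fixes constants, we can choose biases so that every hidden pre-activation equals its linear counterpart plus $b$. ReLU then acts as the identity. The last bias removes the offset, and the last ReLU produces $(\phi_j(L)X)_+$.

### B.4 Proof of Theorem 2.3

Write $a=\log(1/\varepsilon)$ and $\sigma=\sigma(K,\varepsilon)$, and take $\varepsilon_0$ sufficiently small.

If $K<18a$, then $\sigma\le6a$. Use the one-layer sorter with $n=\lfloor(32\varepsilon)^{-2}\rfloor$. Lemma B.2 gives $1+\log N\ge n/48^2$, and so $\log N\ge1/\varepsilon\ge e^{\sigma/6}$.

If $K\ge18a$, use binary search with

$$m=\big\lceil\sqrt{8K/a}\,\big\rceil\ge12,\qquad r=\lfloor K/m\rfloor\ge\tfrac14\sqrt{Ka}\ge\sigma/8 .$$

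The depth is at most $K$, and $\gamma\ge e^{-2K/m^2}\ge\varepsilon^{1/4}\ge16\varepsilon$. Lemma B.2 gives

$$1+\log N\ge2^re^{-4r/m}/48^2\ge e^{r/3}/48^2 .$$

As $r$ is large for small $\varepsilon_0$, we obtain $\log N\ge e^{r/4}\ge e^{\sigma/32}$. □

**Remark B.3.** The squared partition error of the one-layer sorter is at most the average of the squared errors of the networks $(\frac12(z_j-z_{j-1})(L)X)_+$. Each of these has one filter and the single weight $1$. Resolving all of them therefore requires $\exp(\Omega(\varepsilon^{-2}))$ cells.

## C PROOF OF THE UPPER BOUND IN SECTION 3

We first show that one diffusion step multiplies the entropy needed to describe a signal by a factor depending only on the accuracy. We then build a hierarchy of descriptions, of which a depth-$K$ network essentially uses only the first $O(\sigma)$ levels. Finally, we pass from one network to all networks.

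### C.1 Elementary networks

Call a network *elementary* if it has the form

$$\rho_K\circ D_K\circ\dots\circ\rho_1\circ D_1\circ\rho_0 .$$

Here each $\rho_\ell$ is a 1-Lipschitz row map with $\rho_\ell(0)=0$, and each $D_\ell$ applies a heat kernel $e^{-tL}$, $t\ge0$, to each channel, with $t$ depending on the channel.

It suffices to treat these networks. Indeed, suppose $\hat\psi_k=\sum_ic_{ki}\delta_{t_{ki}}$ is finitely supported. A normalized layer then stacks the blocks $|c_{ki}|^{1/2}XU_k$, diffuses them, and recombines them with the matrices $\operatorname{sign}(c_{ki})|c_{ki}|^{1/2}V_k$. Stacking and recombining are contractions on rows. Subtracting the constant features generated by zero input achieves $\rho_\ell(0)=0$ and does not affect partition errors. Shallower networks are padded with $t=0$. On a fixed finite graph, general measures follow by approximation.

### C.2 The entropy cost of one step

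Fix an elementary network, and work on the space of Appendix A.2 with $\mathcal T$ its set of diffusion times. A *projection layer* $\Pi$ replaces each channel by its conditional expectation with respect to $\mathcal F_*$ or some $\mathcal F_t$, the choice depending on the channel. It is an orthogonal projection. A *label* is any function of $\xi$.

We use the strong functional representation lemma (Li & El Gamal, 2018). For finite-valued $(\xi,Z)$, it provides a random variable $\Theta$ independent of $\xi$ and a function $\chi$ such that $(\xi,\chi(\xi,\Theta))$ has the law of $(\xi,Z)$ and, in bits,

$$H(\chi(\xi,\Theta)\,|\,\Theta)\le I(\xi;Z)+\log_2(I(\xi;Z)+1)+4 .$$

In natural units this implies the bound $3(I(\xi;Z)+1)$.

**Lemma C.1.** *Let $f$ be a vector-valued function of a label $Y$, let $\Pi$ be a projection layer, and let $0<\eta\le1$. There is a label $Y'$ with*

$$H(Y')\le234\,\eta^{-2}H_+(Y),\qquad\|\Pi f-\mathbb E[\Pi f|Y']\|\le\eta\|f\|.$$

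The proof observes the channels through weak noise, in the spirit of stochastic localization (Eldan, 2018; El Alaoui & Montanari, 2022). Observing them from the coarsest scale to the finest makes the cost independent of the number of scales.

*Proof.* Treat the channels using $\mathcal F_*$ separately from the others, and pair the two resulting labels. It then suffices to obtain the constant $117$ when $\|f\|=1$ and $g=\Pi f$ has channels $g_j=\mathbb E[f_j|\mathcal G_j]$, with $\mathcal G_1\subset\dots\subset\mathcal G_d$.

Put $h=H_+(Y)$ and $\alpha=6\sqrt h/\eta^2$. Replacing each channel by $M$ copies scaled by $M^{-1/2}$ changes neither side of the claim. We may therefore assume $2\alpha|g_j|<1$ everywhere.

Using fresh independent randomness at each step, draw signs $Z_1,\dots,Z_d$ with

$$\mathbb P(Z_j=1\,|\,\xi,Z_{<j})=\frac{1+\alpha r_j}2,\qquad r_j:=g_j-\mathbb E[g_j|Z_{<j}].$$

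Since $\mathbb E[r_j|Z_{<j}]=0$, the vector $Z$ is uniform on $\{\pm1\}^d$.

Because the $\mathcal G_j$ increase, $r_j$ is measurable with respect to $\mathcal G_j$ and the independent randomness. Consequently,

$$\mathbb E[Z_jf_j]=\alpha\,\mathbb E[r_jf_j]=\alpha\,\mathbb E[r_jg_j]=\alpha\,\mathbb Er_j^2 .$$

Let $\Sigma=\sum_j\mathbb Er_j^2$. Lemma A.2 gives $\alpha\Sigma\le2\sqrt h$, that is, $\Sigma\le\eta^2/3$. Thus a function of $Z$ approximates $g$ with squared error at most $\eta^2/3$. Moreover,

$$I(\xi;Z)=\sum_j\mathbb E\log(1+\alpha Z_jr_j)\le\alpha^2\Sigma\le12h/\eta^2 .$$

Represent $Z$ as $\chi(\xi,\Theta)$. On average over $\Theta$, the label $\chi(\cdot,\Theta)$ has entropy at most $39h/\eta^2$ and squared error at most $\eta^2/3$. By Markov's inequality, some value of $\Theta$ meets both bounds up to a factor of three. □

### C.3 A single network

**Theorem C.2.** *Under the assumptions of Theorem 3.1, each elementary network of depth $K$ is $2\varepsilon$-resolved by a partition with at most $q^{\exp(O(\sigma(K,\varepsilon)))}$ cells, where the implied constant is absolute.*

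*Proof.* By (3), the network lifts to a sequence

$$f^0=\rho_0(X(\xi_0)),\qquad f^{i+1}=\tilde\rho_i(\Pi_if^i),\qquad f^{2K}=\Phi(L,X)(\xi_0).$$

The $\Pi_i$ are projection layers, and the $\tilde\rho_i$ are 1-Lipschitz maps fixing zero. Set

$$a=\log(1/\varepsilon),\qquad\theta=\min\{1/50,\sqrt{a/K}\},\qquad\kappa=1-(20\theta)^2 .$$

Then $K\theta^2\le a$ and $a/\theta=O(\sigma)$. Also $\kappa^{-2K}\le e^{1000K\theta^2}\le e^{1000a}$.

Stack the layers as $\mathbf f=\bigoplus_{i<2K}\kappa^{i/2}f^i$ and $\Pi=\bigoplus_{i<2K}\Pi_i$, and put $\mathbf g=\Pi\mathbf f$ and $\mathbf h=\mathbf f-\mathbf g$.

*Step 1: a hierarchy of labels.* We construct successively finer labels $Y_s$, starting with $Y_0=X(\xi_0)$. Write $E_s=\mathbb E[\,\cdot\,|Y_s]$, $\Delta_0=E_0$ and $\Delta_s=E_s-E_{s-1}$.

Given $Y_0,\dots,Y_{s-1}$, apply Lemma C.1 to $\Delta_u\mathbf g$ and to $\Delta_u\mathbf h$ for each $u<s$, with $\eta=2^{u-s}$. Both are functions of $Y_u$. Let $Y_s$ consist of $Y_{s-1}$ and all the resulting labels. Then

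$$\|(Id-E_s)\Pi v\|\le2^{u-s}\|v\|\qquad\text{for }v\in\{\Delta_u\mathbf g,\Delta_u\mathbf h\},\ u\le s,\tag{9}$$

the case $u=s$ being trivial. Subadditivity of entropy gives

$$H_+(Y_s)\le H_+(Y_{s-1})+468\sum_{r=1}^s4^rH_+(Y_{s-r}).$$

By induction, $H_+(Y_s)\le e^{8s}(1+\log q)$. We stop at $S=\lceil501a/\theta\rceil$ and set $\Delta_{S+1}=Id-E_S$.

*Step 2: the network stays low in the hierarchy.* We adapt the exponential weights used for Gaussian heat kernel bounds (Davies, 1992), with the level $s$ in place of distance. Define $T=\sum_{s=0}^{S+1}e^{2\theta s}\Delta_s$ and

$$\mathcal E(f):=\langle f,Tf\rangle=\|f\|^2+\sum_{s=0}^S\big(e^{2\theta(s+1)}-e^{2\theta s}\big)\|f-E_sf\|^2 .$$

A 1-Lipschitz map $\rho$ fixing zero cannot increase $\mathcal E$, since

$$\|\rho(f)-E_s\rho(f)\|\le\|\rho(f)-\rho(E_sf)\|\le\|f-E_sf\|.$$

By (9) and self-adjointness of $\Pi$, for $s\ne u$ we have

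$$|\langle\Delta_s\mathbf g,\Pi\Delta_u\mathbf h\rangle|\le2^{1-|s-u|}\|\Delta_s\mathbf g\|\,\|\Delta_u\mathbf h\|.$$

Since $\Pi\mathbf g=\mathbf g$ and $\Pi\mathbf h=0$,

$$\langle\mathbf g,T\mathbf h\rangle=\langle\mathbf g,(\Pi T-T\Pi)\mathbf h\rangle=\sum_{s,u}\big(e^{2\theta u}-e^{2\theta s}\big)\langle\Delta_s\mathbf g,\Pi\Delta_u\mathbf h\rangle .$$

Now $|e^{2\theta u}-e^{2\theta s}|=2\sinh(\theta|s-u|)\,e^{\theta s}e^{\theta u}$. Young's convolution inequality, together with $\sinh(\theta r)\le\theta re^{r/50}$, gives

$$|\langle\mathbf g,T\mathbf h\rangle|\le8\sum_{r\ge1}2^{-r}\sinh(\theta r)\sqrt{\mathcal E(\mathbf g)\mathcal E(\mathbf h)}\le20\theta\sqrt{\mathcal E(\mathbf g)\mathcal E(\mathbf h)}.$$

Completing the square, we find

$$\mathcal E(\mathbf f)=\mathcal E(\mathbf g)+\mathcal E(\mathbf h)+2\langle\mathbf g,T\mathbf h\rangle\ge\kappa\,\mathcal E(\mathbf g).$$

The loss is quadratic in $\theta$, and this produces the square root of the depth. Undoing the stacking yields

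$$\sum_{i<2K}\kappa^{i+1}\mathcal E(f^{i+1})\le\kappa\,\mathcal E(\mathbf g)\le\sum_{i<2K}\kappa^i\mathcal E(f^i).$$

After cancellation, $\kappa^{2K}\mathcal E(f^{2K})\le\mathcal E(f^0)=\|f^0\|^2\le1$. Hence

$$\|f^{2K}-E_Sf^{2K}\|^2\le e^{1000a-2\theta S}\le\varepsilon^2.\tag{10}$$

*Step 3: rare events carry little signal.* To turn entropy into a number of cells, we must discard rare values of $Y_S$. Put $p=e^{-28a/\theta}$. We claim that

$$\mathbb P(\mathcal B)\le p\quad\Longrightarrow\quad\mathbb E\big[|f^{2K}|^2\mathbb 1_{\mathcal B}\big]\le\varepsilon^2.\tag{11}$$

For $v\ge0$, let $\mathcal Mv$ be the maximum of $\mathbb E[v|\mathcal F]$ over $\mathcal F_*$ and all $\mathcal F_t$. Doob's $L^2$ inequality gives $\|\mathcal Mv\|\le3\|v\|$. Following Rubio de Francia (1984), set

$$w=\sum_{k\ge0}6^{-k}\mathcal M^k\big(1+p^{-1/2}\mathbb 1_{\mathcal B}\big).$$

Then $w\ge1+p^{-1/2}\mathbb 1_{\mathcal B}$, $\|w\|\le4$ and $\mathcal Mw\le6w$.

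Let $\mathbb E'$ denote the average over an atom of one of these σ-fields, and put $\zeta=\log(w/\mathbb E'w)$ on that atom. We have $\mathbb E'e^\zeta=1$ and $e^{-\zeta}\le6$, so $\mathbb E'\cosh\zeta\le7/2$. The AM–GM inequality and $\cosh(\theta\zeta)\le1+\theta^2(\cosh\zeta-1)$ give

$$\mathbb E'w^\theta\cdot\mathbb E'w^{-\theta}\le(\mathbb E'\cosh\theta\zeta)^2\le e^{5\theta^2}.$$

By Cauchy–Schwarz, every scalar $g$ therefore satisfies $(\mathbb E'g)^2\,\mathbb E'w^\theta\le e^{5\theta^2}\mathbb E'[g^2w^\theta]$.

Summing over atoms and channels, a projection layer increases $\mathbb E[|f|^2w^\theta]$ by a factor of at most $e^{5\theta^2}$. The maps $\tilde\rho_i$ do not increase it, and its initial value is at most $4$ because $|f^0|\le1$. Thus

$$\mathbb E\big[|f^{2K}|^2\mathbb 1_{\mathcal B}\big]\le4p^{\theta/2}e^{10K\theta^2}\le4\varepsilon^4\le\varepsilon^2,$$

which proves (11).

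*Step 4: a partition of the nodes.* Let $\mathcal B$ be the event that $Y_S$ takes a value of probability less than $e^{-H_+(Y_S)/p}$. Markov's inequality gives $\mathbb P(\mathcal B)\le p$.

By (10) and (11), the function $\mathbb 1_{\mathcal B^c}E_Sf^{2K}$ is within $\sqrt2\,\varepsilon$ of $f^{2K}$. The number of its values is at most

$$1+e^{H_+(Y_S)/p}\le q^{\exp(O(\sigma))}.$$

Assign each node $x$ to the value nearest to $\Phi(L,X)(x)$. Since $f^{2K}=\Phi(L,X)(\xi_0)$ and $\xi_0$ has law $\mu$, the resulting partition has error at most $\sqrt2\,\varepsilon$. □

### C.4 One partition for all networks

For a partition $P$, write $E_P=J^\uparrow J^\downarrow$.

**Lemma C.3.** *Let $0<\delta\le1$, and let $\mathcal S$ be a family of vector-valued signals of norm at most one. Suppose that for every finitely supported probability distribution $(p_i)$ on $\mathcal S$, some partition $P$ with at most $N$ cells satisfies $\sum_ip_i\|f_i-E_Pf_i\|^2\le\delta^2$. Then one partition $P$ with at most $68N^4\delta^{-12}$ cells satisfies $\|f-E_Pf\|\le4\delta$ for all $f\in\mathcal S$.*

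*Proof.* There are finitely many partitions, so the minimax theorem applies. It provides a distribution $\nu$ on partitions with at most $N$ cells such that $\bar E=\mathbb E_\nu E_P$ satisfies $\langle f,(Id-\bar E)f\rangle\le\delta^2$ for all $f\in\mathcal S$.

We have $0\preceq\bar E\preceq Id$ and $\operatorname{tr}\bar E\le N$. The spectral projection $Q$ of $\bar E$ for $[1/2,1]$ thus has rank $1\le d\le2N$, and

$$\|f-Qf\|^2\le2\delta^2,\qquad\langle Qf,(Id-\bar E)Qf\rangle\le\delta^2.\tag{12}$$

Collect an orthonormal basis of the range of $Q$ into an $\mathbb R^d$-valued signal $u$. Put

$$e_P=u-E_Pu,\qquad T_P=\sum_x\mu_x\,e_P(x)e_P(x)^\top,\qquad\bar T=\mathbb E_\nu T_P .$$

Since $0\preceq T_P\preceq Id$, its squared Frobenius norm is at most $d$. Independent sampling therefore yields $s=\lceil d/\delta^4\rceil$ partitions $P_1,\dots,P_s$ with $\|\frac1s\sum_iT_{P_i}-\bar T\|_{\mathrm F}\le\delta^2$.

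Set $a_x=\mu_x\max_i|e_{P_i}(x)|^2$, so that $\sum_xa_x\le sd$. Call $x$ heavy if $a_x>\delta^4/(sd)$, and light otherwise. There are at most $s^2d^2/\delta^4$ heavy nodes.

For each light node, choose $i(x)\in\{1,\dots,s\}$ independently and uniformly. The matrix

$$T'=\sum_{x\text{ light}}\mu_x\,e_{P_{i(x)}}(x)\,e_{P_{i(x)}}(x)^\top$$

satisfies $\mathbb ET'\preceq\frac1s\sum_iT_{P_i}$ and $\mathbb E\|T'-\mathbb ET'\|_{\mathrm F}^2\le\sum_{x\text{ light}}a_x^2\le\delta^4$. We may thus fix a choice with $T'\preceq\bar T+2\delta^2Id$.

Define $P$ by making each heavy node a singleton, and grouping light nodes by $i(x)$ and by their cell in $P_{i(x)}$. It has at most $sN+s^2d^2/\delta^4\le68N^4\delta^{-12}$ cells.

The signal equal to $u(x)$ at heavy nodes and to $(E_{P_{i(x)}}u)(x)$ at light nodes is constant on these cells. For $g=\langle c,u\rangle$ with $c\in\mathbb R^d$, it follows that

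$$\|g-E_Pg\|^2\le c^\top T'c\le\langle g,(Id-\bar E)g\rangle+2\delta^2\|g\|^2 .$$

Summing over the channels of $Qf$ and using (12) gives $\|f-E_Pf\|\le(\sqrt2+\sqrt3)\delta\le4\delta$. □

*Proof of Theorem 3.1.* Let $\mathcal S$ consist of the outputs of all elementary networks of depth $K$. These have norm at most one.

If the networks $\Phi_i$ are elementary, so is $\bigoplus_i\sqrt{p_i}\,\Phi_i$. Its first row map is $z\mapsto(\sqrt{p_i}\,\rho_0^i(z))_i$, and its later ones are $(z_i)_i\mapsto(\sqrt{p_i}\,\rho^i_\ell(z_i/\sqrt{p_i}))_i$. All of these are 1-Lipschitz and fix zero.

Theorem C.2 at accuracy $\varepsilon/8$ therefore verifies the hypothesis of Lemma C.3 with $\delta=\varepsilon/4$. Since $\sigma(K,\varepsilon/8)\le4\sigma(K,\varepsilon)$, the resulting number of cells has the claimed form. Appendix C.1 extends the conclusion to all normalized networks. □

*Proof of Corollary 3.2.* Let $X^\ell$ be the original features and $\tilde X^\ell$ the interpolated coarse features. Let $\mathcal A_\ell$ be the linear part of layer $\ell$, so that $\tilde X^\ell=\rho(E_P\mathcal A_\ell\tilde X^{\ell-1}+B)$. By Pythagoras and (2),

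$$\|X^\ell-\tilde X^\ell\|^2\le\|(Id-E_P)\mathcal A_\ell X^{\ell-1}\|^2+\|X^{\ell-1}-\tilde X^{\ell-1}\|^2 .$$

Both $X$ and $\mathcal A_\ell X^{\ell-1}$ are outputs of normalized networks of depth at most $K$, so they are $\varepsilon$-resolved. Summing over layers bounds the squared node-level error by $(K+1)\varepsilon^2$. The aggregation to graph embeddings is 1-Lipschitz and unchanged by $J^\uparrow$, which gives the graph-level claim. □
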